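# Self-Sustaining Linearization Residuals: Minimax Estimation Error at a Marginally Stable Operating Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-aware distributionally robust filtering enlarges a Wasserstein radius to cover the linearization residual. The radius and the estimation error then feed each other. We ask whether this loop can sustain an error with no process noise and no noise misspecification, and whether a better filter could escape it.

We consider fully actuated, possibly time-varying plants at an operating point whose linearization is observable and has spectral radius one. The dynamics have an $L$-Lipschitz Jacobian, and the dynamics and sensor Jacobians stay globally within a small distance $\kappa$ of the linearization. The nominal noise is isotropic Gaussian, with initial and measurement level $\sigma$ and process level $q\le\sigma$. The stage-wise Wasserstein radius is $\theta\le\sigma$. If the largest Jordan block on the unit circle has size $k$, the minimax mean-squared error at time $T$, over all causal inputs and estimators, is of order
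$$
\sigma^2\Big[\tfrac1{T+1}+(q/\sigma)^{\frac1k}+(\theta/\sigma)^{\frac2{2k+1}}+\min\big\{(L\sigma)^{\frac2{2k-1}},\,\kappa^{\frac1k}\big\}\Big].
$$
The last term is a floor caused by curvature alone. The upper bound needs no fourth-moment assumption. The lower bound uses a time-varying plant chosen for the horizon, and it holds even when the estimator knows that plant. Under additional hypotheses, we also obtain floors for a single time-invariant plant.

## 1 Introduction

The extended Kalman filter (EKF) replaces a nonlinear system by its linearization and discards a residual that is quadratic in the estimation error. Its classical stability and efficiency analyses work in regimes where the filter forgets fast enough for this residual to be a perturbation [2], [3]. Integrators and oscillators with little process noise fall outside these regimes. Their optimal gains tend to zero, and small modeling errors accumulate over a long memory [4].

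Wasserstein distributionally robust estimation protects against errors in the noise law. For linear systems it has been developed both stage by stage [5] and over a whole horizon [6], [7]. Jang et al. [1] extend it to the EKF by counting the residual as extra noise and enlarging the ambiguity radius; see also the stage-wise method in [8]. As [1] observes, the construction is circular. The added radius is proportional to the mean-squared error (MSE), which in turn grows with the radius. Assuming bounded kurtosis of the error, [1] unrolls this loop into a recursive upper bound.

This leaves open whether the loop belongs to the analysis or to the estimation problem. Suppose the process noise is zero and the noise law is known exactly. A marginally stable linear system can then be estimated with vanishing error, and a vanishing error would leave a vanishing residual. *Can the residual nevertheless keep itself alive, against every filter? If so, at what level?*

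We answer both questions for a plant at a marginally stable operating point. The main contributions are as follows; Section 2 states the assumptions.

- We determine the minimax MSE at every horizon, up to constants depending only on the linearization. When the global Jacobian bound $\kappa$ is not the limiting term, curvature of the dynamics creates a floor $\sigma^2(L\sigma)^{2/(2k-1)}$. This is the positive fixed point of the radius–error loop. Curvature of the sensor creates no floor.
- We attain the rate with a multi-window filter that knows only the linearization. Its guarantee is uniform in time. It replaces the kurtosis assumption of [1] by a global bound on the variation of the Jacobians.
- We prove the lower bound for estimators that know the nonlinear plant. In particular, the floor applies to the exact Bayes filter.
- We give floors on the regulation error of a single time-invariant plant. The first needs two eigenvectors on the unit circle, holds for all designs, and is sharp for $k=1$. The second has the sharp exponent for every $k$ at the eigenvalue $1$, and holds for designs with bounded kurtosis.

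For linear integrator chains, the exponents of $q$ and $\theta$ are familiar from the tracking index [9] and from nonparametric tracking of smooth signals [10]. To our knowledge, the curvature term and its matching bounds are new. The closest converse results that we know are information-theoretic. Yüksel [11] bounds the channel capacity needed for stabilization by the average of $\log|\det Df|$. Pacelli and Theodorou [12] use the fact that good regulation limits the information a sensor can supply. A determinant cannot detect our exponent for $k\ge2$: a Jacobian perturbation of size $b$ changes it by $O(b)$, but can create expansion at rate $b^{1/k}$.

Section 2 formulates the problem, Section 3 presents the results, and Section 4 gives examples. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|X|_2=(\mathbb E\|X\|^2)^{1/2}$, and $a_+=\max\{a,0\}$. The coordinate vectors are $\mathsf e_i$, the all-ones vector is $\mathbf 1$, and $M^\dagger$ is the pseudoinverse of $M$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend **only on the pair $(A,C)$** below.

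### 2.2 Problem Setup

Consider
$$
x_{t+1}=f_t(x_t)+u_t+w_t,\qquad y_t=h(x_t)+v_t,\qquad x_t,u_t\in\mathbb R^n. \tag{1}
$$
The time dependence of $f_t$ accommodates known signals entering the dynamics, as in the model $f(x,u)$ of [1]. A *design* chooses the input $u_t$ and the estimate $\bar x_t$ as measurable functions of $Y_t=(y_0,\dots,y_t)$.

The input serves to fix the linearization point. When it cancels the filter's prediction, the prior estimate is zero and $x_t$ is itself the prior estimation error. Our upper bound uses an input of this kind. Our lower bounds allow every input, including $u_t=0$.

**Assumption 1 (Linearization).** The pair $(A,C)$ is observable, and $A$ has spectral radius one. Its largest Jordan block with an eigenvalue on the unit circle has size $k$.

**Assumption 2 (Admissible plants).** The maps $f_t$ and $h$ are continuously differentiable, with $f_t(0)=0$, $h(0)=0$ and $Df_t(0)=A$. For all $t,x,x'$,
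$$
\|Df_t(x)-Df_t(x')\|\le L\|x-x'\|,\qquad \|Df_t(x)-A\|\le\kappa,\qquad \|Dh(x)-C\|\le\kappa .
$$
Here $L\ge0$ and $0\le\kappa\le\kappa_0$. The constant $\kappa_0\in(0,1]$ depends only on $(A,C)$ and is fixed in Appendix B.

### 2.3 Wasserstein Ambiguity and Minimax Risk

Following [1], stack the noise as $\epsilon_0=(x_0,v_0)$ and $\epsilon_t=(w_{t-1},v_t)$ for $t\ge1$. The nominal laws are $\mathcal N(0,\sigma^2I)$ for $\epsilon_0$ and $\mathcal N(0,\operatorname{diag}(q^2I,\sigma^2I))$ for $t\ge1$.

**Assumption 3 (Admissible noise).** We have $\sigma>0$ and $q,\theta\in[0,\sigma]$. The vectors $\epsilon_t$ are independent, and each has a law within type-2 Wasserstein distance $\theta$ of its nominal law.

Assumptions 1–3 are in force throughout. The minimax risk at time $T$ is
$$
\mathcal R_T=\inf_{\text{designs}}\ \sup_{\text{admissible plants and noise}}\ \mathbb E\|x_T-\bar x_T\|^2 .
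$$
We compare it with $\sigma^2\gamma_T$, where
$$
\gamma_T=\frac1{T+1}+\Big(\frac q\sigma\Big)^{\frac1k}+\Big(\frac\theta\sigma\Big)^{\frac2{2k+1}}+\gamma_{\rm nl},
\qquad
\gamma_{\rm nl}=\min\big\{(L\sigma)^{\frac2{2k-1}},\,\kappa^{\frac1k}\big\}. \tag{2}
$$

**Remark 1.** A curvature bound alone cannot give a uniform bound on $\mathbb E\|x_t\|^2$. If $\theta>0$, then $x_0$ may have an infinite fourth moment. For $L>0$, no design then keeps $\mathbb E\|x_1\|^2$ finite for both maps $Ax\pm\frac L2\|x\|^2\mathsf e_1$. This is the reason for a global condition in Assumption 2.

## 3 The Minimax Cost of Linearization Residuals

We first construct linear predictors with a prescribed memory. We then combine them so that the residual cannot amplify itself. Finally, we show that no design does better.

### 3.1 Exact Error Dynamics and Window Predictors

Let $z_0=0$, let $z_t$ be a function of $Y_{t-1}$, and apply $u_{t-1}=Az_{t-1}-z_t$. Define the residuals
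$$
r^f_t=f_t(x_t)-Ax_t,\qquad r^h_t=h(x_t)-Cx_t .
$$
The variables $\xi_t=x_t+z_t$ and $\zeta_t=y_t+Cz_t$ satisfy exactly
$$
\xi_{t+1}=A\xi_t+\tilde w_t,\qquad \zeta_t=C\xi_t+\tilde v_t, \tag{3}
$$
with the effective noises $\tilde w_t=w_t+r^f_t$ and $\tilde v_t=v_t+r^h_t$, as in [1]. The signal $\zeta_t$ is observed, and $x_t=\xi_t-z_t$ is the error of $z_t$ as a prediction of $\xi_t$.

**Lemma 1 (Window predictors).** For every integer $m\ge1$ there are deterministic matrices $P_m,F_m,H_m$ such that, for $t\ge m+n$,
$$
\xi_t-P_m\boldsymbol\zeta=F_m\tilde{\boldsymbol w}+H_m\tilde{\boldsymbol v},\qquad \|F_m\|\lesssim m^{k-1/2},\qquad \|H_m\|\lesssim m^{-1/2}.
$$
Bold symbols stack the values at times $t-m-n,\dots,t-1$.

The construction is in Appendix A. A window of length $m$ reduces measurement noise to order $\sigma m^{-1/2}$. It can also amplify a persistent process disturbance by $m^k$.

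### 3.2 A Multi-Window Filter and Its Certificate

A long window is accurate, but it would amplify the residual left by a rare large error. We therefore let shorter windows overrule it. This adapts the comparison of estimates across bandwidths introduced by Lepski [13] and by Goldenshluger and Nemirovski [14]. Here the bias being controlled is generated by the filter's own past errors.

Fix a memory $\tau=2^J$, with $J\ge0$ an integer. For $0\le j\le J$ put
$$
m_j=2^j,\qquad \lambda_j=\sigma\tau^{1/4}m_j^{-3/4}.
$$
Set $t_0=0$ and $t_j=(n+2)m_j$ for $j\ge1$. Level $j$ is *active* at time $t$ if $t\ge t_j$.

> **Algorithm 1: Multi-window filter.** Set $z_0=z_0^0=0$. For $t=1,2,\dots$:
>
> 1. Observe $y_{t-1}$ and form $\zeta_{t-1}=y_{t-1}+Cz_{t-1}$.
> 2. For each active level $j$, compute $z_t^j=P_{m_j}\boldsymbol\zeta$. If $t\le n$, use $z_t^0=0$.
> 3. Start from the prediction of the highest active level. In decreasing order of $j$, project onto the closed ball with center $z_t^j$ and radius $\lambda_j$. Call the result $z_t$.
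> 4. Apply $u_{t-1}=Az_{t-1}-z_t$ and report $\bar x_t=0$.

**Theorem 1 (Time-uniform certificate).** Suppose that
$$
q\tau^k\le\sigma,\qquad \theta\tau^{k+1/2}\le\sigma,\qquad \tau^k\min\{L\sigma\tau^{-1/2},\kappa\}\le\kappa_0. \tag{4}
$$
Then, for every admissible plant and noise, Algorithm 1 satisfies
$$
\mathbb E\|x_t\|^2\lesssim\sigma^2/\tau\qquad\text{for all }t\ge t_J .
$$

The proof is in Appendix B. It tracks the excess of $\|x_t\|$ over each threshold $2\lambda_j$. The residual is bounded by an affine function of these excesses, so second moments suffice to close the recursion.

### 3.3 Matching Lower Bound and Main Result

**Theorem 2 (Lower bound with a known plant).** Fix $T\ge0$.

1. There is a smooth admissible plant with $h(x)=Cx$ on which, under the nominal noise, every design has $\mathbb E\|x_T-\bar x_T\|^2\gtrsim\sigma^2\gamma_{\rm nl}$.
2. On the linear plant $(A,C)$, every design has $\mathbb E\|x_T-\bar x_T\|^2\gtrsim\sigma^2(\gamma_T-\gamma_{\rm nl})$ under some admissible noise.

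The proof, in Appendix C, uses a finite shift of the noise in the spirit of Bobrovsky and Zakai [15]. The plant in part 1 is weakly expanding outside a thin neutral zone. Both the expansion and the zone grow as $t$ approaches $T$. The schedule forces two nearby trajectories apart along a prescribed path, whatever inputs are applied. Their outputs remain statistically close up to time $T$.

**Theorem 3 (Minimax risk).** For every $T\ge0$,
$$
\mathcal R_T\asymp\sigma^2\gamma_T .
$$
Moreover, let $\mathcal R_T^{\rm lin}(\theta')$ be the minimax risk of the linear plant at radius $\theta'$. If $(L\sigma)^{2/(2k-1)}\le\kappa^{1/k}$ and $\theta+L\mathcal R_T\le\sigma$, then
$$
\mathcal R_T\asymp\mathcal R_T^{\rm lin}\big(\theta+L\mathcal R_T\big). \tag{5}
$$

The proof is in Appendix D. By (5), replacing the dynamics residual by an extra radius of order $L\times\mathrm{MSE}$, as proposed in [1], loses only a constant factor. This requires solving the enlarged problem over the whole horizon.

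For $q=\theta=0$ and $T\to\infty$, relation (5) becomes, up to constants, the equation
$$
\gamma=(L\sigma\gamma)^{2/(2k+1)} .
$$
Its solutions are $0$ and $(L\sigma)^{2/(2k-1)}$. Theorem 3 shows that the positive solution gives the true risk.

### 3.4 Time-Invariant Plants

The plant in Theorem 2 depends on $T$. The next result uses one plant for all times. It concerns $\mathbb E\|x_t\|^2$, the quantity certified by Theorem 1.

**Theorem 4 (Floors for a fixed plant).** Let $q=\theta=0$, $h(x)=Cx$, and $L,\kappa>0$.

1. Suppose $A$ has two linearly independent, possibly complex, eigenvectors with eigenvalues on the unit circle. Put $\varrho^2=\sigma^2\min\{(L\sigma)^2,\kappa\}$. There is a time-invariant admissible plant on which every design satisfies
$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|x_t\|^{-1/4}\lesssim\varrho^{-1/4},
\qquad
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|x_t\|^2\gtrsim\varrho^2 .
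$$
2. Suppose $A$ has a Jordan block of size $k$ at the eigenvalue $1$. There is a smooth time-invariant admissible plant with the following property. Every design with $(\mathbb E\|x_t\|^4)^{1/2}\le\alpha\,\mathbb E\|x_t\|^2<\infty$ for all $t$ satisfies
$$
\limsup_{t\to\infty}\mathbb E\|x_t\|^2\gtrsim\alpha^{-2}\sigma^2\gamma_{\rm nl}.
$$

The proofs are in Appendices E and F. Part 1 matches Theorem 1 when $k=1$. Its negative moment shows that the floor describes typical errors, and is not due only to rare excursions. The moment condition in part 2 is the one imposed on the prior error in [1, Assumption 2]. Both plants have a weakly repelling neutral fixed point, as in the intermittent maps of Pomeau and Manneville [16].

## 4 Examples

The table lists the steady-state terms of $\mathcal R_T/\sigma^2$ for standard observable linearizations, when $\kappa$ is not the limiting term.

| Linearization | $k$ | Process noise | Ambiguity | Curvature |
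|---|---|---|---|---|
| Integrator or undamped oscillator | 1 | $q/\sigma$ | $(\theta/\sigma)^{2/3}$ | $(L\sigma)^{2}$ |
| Constant velocity | 2 | $(q/\sigma)^{1/2}$ | $(\theta/\sigma)^{2/5}$ | $(L\sigma)^{2/3}$ |
| Constant acceleration | 3 | $(q/\sigma)^{1/3}$ | $(\theta/\sigma)^{2/7}$ | $(L\sigma)^{2/5}$ |

*The residual does not act like white noise.* Treating it as white process noise of size $L\times\mathrm{MSE}$ would give $\gamma=(L\sigma\gamma)^{1/k}$. For small $L\sigma$, this predicts no floor when $k=1$ and the floor $(L\sigma)^{1/(k-1)}$ when $k\ge2$. Both predictions are too small by an unbounded factor.

*The two residuals play different roles.* The effective radius in [1] pools the dynamics and sensor residuals. With $L=q=\theta=0$, however, Theorem 3 gives $\mathcal R_T\asymp\sigma^2/(T+1)$, however curved the admissible sensors are. Adding the sensor residual to the radius in (5) would create a spurious positive fixed point.

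*Norm envelopes do not see these rates.* The certificate of [1] applies along general trajectories and uses envelopes $\bar a_t\ge\|A_t\|$, $\bar m_t\ge\|I-K_tC_t\|$ and $\bar k_t\ge\|K_t\|$. On our linear plant, $\bar a_t\ge1$ and $\bar m_t+\bar k_t\|C\|\ge1$. The sequence in [1, Lemma 3] satisfies $\bar s_0\ge(\bar m_0+\bar k_0)\sigma$ and $\bar s_t\ge\bar m_t\bar s_{t-1}+\bar k_t\sigma$. By induction, $\bar s_t\ge\sigma\min\{1,1/\|C\|\}$ for all gains. That MSE certificate therefore never falls below order $\sigma^2$, while $\gamma_T$ can be arbitrarily small.

## 5 Conclusions

Under Assumptions 1–3, the circular dependence between ambiguity radius and estimation error belongs to the estimation problem itself. It produces a floor whose exponent is set by the Jordan structure of the linearization. Knowing the nonlinear plant does not improve the worst-case order.

We have not determined the sharp time-averaged floor for time-invariant plants with $k\ge2$, nor treated underactuated plants. These are natural next questions.

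## Appendix A. Proof of Lemma 1

Let $\mathcal O$ be the observability matrix with $n$ block rows. For $s\ge n$ define
$$
\check\xi_s=A^n\mathcal O^\dagger[\zeta_{s-n};\dots;\zeta_{s-1}].
$$
Since $\mathcal O^\dagger\mathcal O=I$, the error $\check\xi_s-\xi_s$ is a fixed linear function of $\tilde w_i,\tilde v_i$ for $s-n\le i<s$. After a fixed change of basis, $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ has its spectrum on the unit circle and $A_2$ is Schur stable or absent.

*Stable component.* Predict $\xi_t^{(2)}$ by $A_2^m\check\xi^{(2)}_{t-m}$. The error is
$$
A_2^m(\xi-\check\xi)^{(2)}_{t-m}+\sum_{i=1}^mA_2^{i-1}\tilde w^{(2)}_{t-i}.
$$
Its coefficient matrices have norm $\lesssim1$ on $\tilde{\boldsymbol w}$ and $\lesssim\|A_2^m\|\lesssim m^{-1/2}$ on $\tilde{\boldsymbol v}$.

*Marginal component.* For $0\le j\le m$,
$$
\check\xi^{(1)}_{t-j}=A_1^{-j}\xi_t^{(1)}+\nu_j,\qquad \nu_j=(\check\xi-\xi)^{(1)}_{t-j}-\sum_{i=1}^jA_1^{i-j-1}\tilde w^{(1)}_{t-i}.
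$$
We have $\|A_1^{-l}\|\lesssim l^{k-1}$ for $l\ge1$. Hence the stack of the $\nu_j$ depends on $\tilde{\boldsymbol w}$ through a matrix of norm $\lesssim m^k$. It depends on $\tilde{\boldsymbol v}$ through a banded matrix of norm $\lesssim1$.

Estimate $\xi_t^{(1)}$ by least squares from these $m+1$ equations. The lemma follows once the least-squares map is shown to have norm $\lesssim m^{-1/2}$, that is, once
$$
\sum_{j=0}^m\|A_1^{-j}x\|^2\gtrsim m\|x\|^2. \tag{6}
$$
This inequality is known (see, e.g., [17]), and here is a short proof. The characteristic polynomial of $A_1^{-i}$ has a constant term of modulus one, and the moduli of its coefficients sum to at most $2^n$. The Cayley–Hamilton theorem gives
$$
\|x\|^2\le4^n\sum_{l=1}^n\|A_1^{-il}x\|^2 .
$$
Sum over $1\le i\le m/n$. Each exponent $j\le m$ occurs at most $n$ times. Adding the term $j=0$ gives (6). ∎

## Appendix B. Proof of Theorem 1

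Put $\bar\theta=\sigma\tau^{-k-1/2}$ and $\ell_j=\min\{L\lambda_j,\kappa\}$. By (4), $\theta\le\bar\theta$. Since $\ell_j\le(\tau/m_j)^{3/4}\ell_J$ and $k\ge1$, condition (4) also gives
$$
m_j^k\ell_j\le\kappa_0(m_j/\tau)^{1/4},\qquad \sum_{j=0}^Jm_j^k\ell_j\le7\kappa_0. \tag{7}
$$
Couple each $\epsilon_t$ optimally with its nominal law, independently over $t$. Then $\epsilon_t=\epsilon_t^\circ+d_t$, where the $\epsilon_t^\circ$ are independent nominal Gaussian vectors and $|d_t|_2\le\bar\theta$.

Let $X_{t,j}=(\|x_t\|-2\lambda_j)_+$. We prove by induction on $t$ that
$$
|X_{t,j}|_2\le Km_j^k\bar\theta\qquad\text{for every level $j$ active at time $t$}, \tag{8}
$$
where $K$ is chosen below. Until that choice, no implied constant depends on $K$ or $\kappa_0$. Assume (8) at all times before $t$. At $t=0$ the argument uses no earlier time.

*Step 1: Projections.* Let $D_i=(\|\xi_t-z_t^i\|-\lambda_i)_+$ be the distance from $\xi_t$ to the ball of level $i$. After level $j$ is processed, the iterate lies in that ball, so it is within $2\lambda_j+D_j$ of $\xi_t$. Each later projection $\Pi_i$ is nonexpansive, so $\|\Pi_iz-\xi_t\|\le\|z-\xi_t\|+D_i$. Therefore
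$$
X_{t,j}\le\sum_{i\le j}D_i. \tag{9}
$$

*Step 2: Residuals.* Fix an active level $i$ and let $i'=\max\{i-1,0\}$. Every time $s$ in its window satisfies $t_{i'}\le s<t$, because $t_i-m_i-n\ge t_{i-1}$ for $i\ge1$. Assumption 2 gives
$$
\|r_s^f\|\le\int_0^{\|x_s\|}\min\{La,\kappa\}\,da,\qquad \|r_s^h\|\le\kappa\|x_s\|.
$$
Split the integral at $2\lambda_{i'}<\dots<2\lambda_0$ and use $\lambda_{j-1}\le2\lambda_j$. This yields
$$
\|r_s^f\|\le16\ell_i\lambda_i+\Big[4\sum_{j=1}^{i'}\ell_jX_{s,j}+\kappa X_{s,0}\Big],
\qquad
\|r_s^h\|\le4\kappa\lambda_i+\big[\kappa X_{s,i'}\big]. \tag{10}
$$
By (7) and (8), the two brackets have $L^2$ norms at most $29\kappa_0K\bar\theta$ and $\kappa_0Km_i^k\bar\theta$, respectively.

*Step 3: One window.* Apply Lemma 1. The window contains $m_i+n\lesssim m_i$ times, so
$$
\|\xi_t-z_t^i\|\le\|W\|+K_1\kappa_0\lambda_i+B,\qquad K_1\lesssim1. \tag{11}
$$
The three terms arise as follows.

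- $W$ is the contribution of the $\epsilon_s^\circ$. It is a centered Gaussian vector in $\mathbb R^n$. By (4), $|W|_2\lesssim qm_i^{k-1/2}+\sigma m_i^{-1/2}\lesssim\sigma m_i^{-1/2}$.
- The constant terms in (10) contribute $\lesssim(m_i^k\ell_i+\kappa)\lambda_i\lesssim\kappa_0\lambda_i$.
- $B\ge0$ collects the $d_s$ and the brackets in (10). It satisfies $|B|_2\lesssim m_i^k\bar\theta(1+\kappa_0K)$.

For $i=0$ and $t\le n$, we instead have $\xi_t-z_t^0=A^tx_0+\sum_{s<t}A^{t-1-s}\tilde w_s$. Its coefficients are bounded, so (11) holds in this case too.

*Step 4: Closing the induction.* If $\kappa_0\le1/(2K_1)$, then $D_i\le(\|W\|-\lambda_i/2)_++B$. Use $(a-b)_+\le a^pb^{1-p}$ with $p=4k+3$. Gaussian moment bounds give
$$
\big|(\|W\|-\lambda_i/2)_+\big|_2\lesssim(\sigma m_i^{-1/2})^p\lambda_i^{1-p}=m_i^k\bar\theta .
$$
Thus $|D_i|_2\le K_2m_i^k\bar\theta(1+\kappa_0K)$ with $K_2\lesssim1$. By (9),
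$$
|X_{t,j}|_2\le2K_2m_j^k\bar\theta(1+\kappa_0K).
$$
The choices $K=4K_2$ and $\kappa_0=\min\{1,1/K,1/(2K_1)\}$ prove (8). Finally, for $t\ge t_J$,
$$
|x_t|_2\le2\lambda_J+K\tau^k\bar\theta=(K+2)\sigma\tau^{-1/2}. \qquad ∎
$$

## Appendix C. Proof of Theorem 2

Fix a plant with $h(x)=Cx$. Write $x_t(\omega,u)$ for the state generated by $\omega=(x_0,w_0,\dots,w_{T-1})$ and an input sequence $u$.

**Lemma 2 (Shift bound).** Let $\Delta=(\delta_0,\Delta_0,\dots,\Delta_{T-1})$ be deterministic, and put $\delta_t=x_t(\omega+\Delta,u)-x_t(\omega,u)$. Suppose that, for all $\omega$ and $u$,
$$
\sum_{t=0}^T\|\delta_t\|^2\lesssim\sigma^2,\qquad \|\delta_T\|\ge\rho .
$$

(a) If $\sum_t\|\Delta_t\|^2\le q^2$, every design has MSE $\gtrsim\rho^2$ at time $T$ under the nominal noise.

(b) If $\max_t\|\Delta_t\|\le\theta$, every design has MSE $\gtrsim\rho^2$ at time $T$ under some admissible noise.

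*Proof.* Define two laws $\mathbb P,\mathbb P'$ of $(\omega,Y_T)$. Under $\mathbb P$, the vector $\omega$ is nominal and drives the plant. Under $\mathbb P'$, the plant is driven by $\omega+\Delta$. In case (a), $\omega+\Delta$ has the nominal law. In case (b), it has the nominal law with the mean of each $w_t$ moved to $\Delta_t$, which is admissible.

The relative entropy between the two laws of $\omega$ is at most $\|\delta_0\|^2/(2\sigma^2)+1/2$. Given $(\omega,Y_{t-1})$, the past inputs agree. The conditional laws of $y_t$ are then Gaussian with covariance $\sigma^2I$ and means differing by $C\delta_t$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P')\lesssim1$.

The estimate is the same function of $Y_T$ in both experiments, while the two states differ by at least $\rho$. The two MSEs therefore sum to at least
$$
\frac{\rho^2}2\int\min\{d\mathbb P,d\mathbb P'\}\ge\frac{\rho^2}4e^{-\mathrm{KL}(\mathbb P\|\mathbb P')},
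$$
by the Bretagnolle–Huber inequality [18, Lemma 2.6]. ∎

*Jordan coordinates.* Let $U\in\mathbb R^{k\times k}$ act by $(U\eta)_i=\eta_i+\eta_{i+1}$, with $\eta_{k+1}=0$. Choose an eigenvalue $\mu$ with $|\mu|=1$ and a matrix $Z$ of rank $k$ with $AZ=\mu ZU$, taking $Z$ real if $\mu$ is real. Set $V_t=\operatorname{Re}(\mu^tZ)$. If $\mu$ is not real, then $[Z,\bar Z]$ has full column rank. In either case, after scaling $Z$,
$$
AV_t=V_{t+1}U,\qquad \|V_t\|\le1,\qquad \|V_t\eta\|\gtrsim\|\eta\|\quad(\eta\in\mathbb R^k).
$$

**Part 1.** Assume $\gamma_{\rm nl}>0$. Put $\tau=\Lambda/\gamma_{\rm nl}$, where $\Lambda\ge1$ will be a large constant. Then $\tau\ge1$ and
$$
L\sigma\tau^{k-1/2}\ge\Lambda^{1/2},\qquad \kappa\tau^k\ge\Lambda. \tag{12}
$$
Implied constants are independent of $\Lambda$ until it is fixed.

*The target path.* Let $N_t=T-t+\tau+k$ and $\phi(t)=\sigma\tau^{1/4}N_t^{-3/4}$. Write $\phi_i$ for the $i$th forward difference of $\phi$. The mean value theorem for differences gives
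$$
\phi_i(t)\asymp\phi(t)N_t^{-i}\qquad(0\le i\le k,\ 0\le t\le T).
$$
The positive vectors $\bar\eta_t=(\phi_0(t),\dots,\phi_{k-1}(t))$ satisfy
$$
\bar\eta_{t+1}=U\bar\eta_t+b_t\bar\eta_{t,1}\mathsf e_k,\qquad b_t=\phi_k(t)/\phi(t)\asymp N_t^{-k}.
$$

*The plant.* Let $a_t^\top$ be the first row of $V_t^\dagger$, and let $\bar a=\sup_t\|a_t\|\lesssim1$. Define
$$
\delta^{\circ}_t=\frac{\bar a^2b_t}L,\qquad g_t(s)=b_t\Big(s-\delta^\circ_t\arctan\frac s{\delta^\circ_t}\Big).
$$
Set $f_t(x)=Ax+g_t(a_t^\top x)V_{t+1}\mathsf e_k$ for $t<T$, and $f_t(x)=Ax$ afterwards.

We have $g_t(0)=g_t'(0)=0$, $0\le g_t'\le b_t$ and $|g_t''|\le b_t/\delta^\circ_t$. Hence $Df_t$ is $L$-Lipschitz and $\|Df_t-A\|\lesssim\tau^{-k}\le\kappa/\Lambda$. The plant is admissible for large $\Lambda$. Moreover, for all $s\in\mathbb R$ and $e\ge0$,
$$
b_t(e-\pi\delta^\circ_t)\le g_t(s+e)-g_t(s)\le b_te. \tag{13}
$$

*The shift.* Take $\delta_0=V_0\bar\eta_0$ and $\Delta_t=0$. For all $\omega$ and $u$ we then have $\delta_t=V_t\eta_t$, where $\eta_0=\bar\eta_0$ and
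$$
\eta_{t+1}=U\eta_t+\big[g_t(s_t+\eta_{t,1})-g_t(s_t)\big]\mathsf e_k,\qquad s_t=a_t^\top x_t(\omega,u).
$$
Define $c_t=1-\pi\sum_{s<t}b_s\delta^\circ_s/\bar\eta_{s+1,k}$. By (12),
$$
1-c_T\lesssim\frac1{L\sigma\tau^{1/4}}\sum_{s<T}N_s^{-k-1/4}\lesssim\frac1{L\sigma\tau^{k-1/2}}\le\Lambda^{-1/2}.
$$
Fix $\Lambda$ so large that also $c_T\ge1/2$. We claim that, componentwise,
$$
c_t\bar\eta_t\le\eta_t\le\bar\eta_t\qquad(0\le t\le T).
$$
This holds at $t=0$. If it holds at $t$, then (13) and the nonnegativity of the entries of $U$ give
$$
c_t\bar\eta_{t+1}-\pi b_t\delta^\circ_t\mathsf e_k\le\eta_{t+1}\le\bar\eta_{t+1}.
$$
The left side is at least $c_{t+1}\bar\eta_{t+1}$, which proves the claim. Consequently,
$$
\sum_{t\le T}\|\delta_t\|^2\lesssim\sigma^2\tau^{1/2}\sum_{t\le T}N_t^{-3/2}\lesssim\sigma^2,
\qquad
\|\delta_T\|\gtrsim\phi(T)\gtrsim\sigma\tau^{-1/2}.
$$
Lemma 2(a) gives an MSE $\gtrsim\sigma^2/\tau\asymp\sigma^2\gamma_{\rm nl}$.

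**Part 2.** It suffices to obtain each of the first three terms of (2) separately.

First take $\Delta_t=0$ and $\delta_0=\sigma(T+1)^{-1/2}V_0\mathsf e_1$. Then $\delta_t=\sigma(T+1)^{-1/2}V_t\mathsf e_1$, and Lemma 2(a) gives $\sigma^2/(T+1)$.

Next let $1\le m\le T$ and $\delta_0=0$. Take $\Delta_t=\sigma m^{-k-1/2}V_{t+1}\mathsf e_k$ for $T-m\le t<T$, and $\Delta_t=0$ otherwise. At time $T-m+j$, the $i$th Jordan coordinate of $\delta_t$ is $\sigma m^{-k-1/2}\binom j{k-i+1}$. Hence $\sum_t\|\delta_t\|^2\lesssim\sigma^2$ and $\|\delta_T\|^2\gtrsim\sigma^2/m$.

If $q>0$, Lemma 2(a) applies with $m=\lceil(\sigma/q)^{1/k}\rceil$. If $\theta>0$, Lemma 2(b) applies with $m=\lceil(\sigma/\theta)^{2/(2k+1)}\rceil$. Since $q,\theta\le\sigma$, rounding costs at most a factor of two. If the chosen $m$ exceeds $T$, the bound $\sigma^2/(T+1)\ge\sigma^2/m$ already suffices. ∎

## Appendix D. Proof of Theorem 3

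The lower bound follows from Theorem 2. For the upper bound, put $c=\min\{\kappa_0^2,1/(n+3)\}$. Let $\tau$ be the largest power of two not exceeding $\max\{1,c/\gamma_T\}$.

If $\tau=1$, then (4) holds by Assumptions 2 and 3, and $t_J=0$. Otherwise $\tau\gamma_T\le c$, which implies (4) and $(n+2)\tau\le T$. In both cases $\tau\ge c/(2\gamma_T)$, so Theorem 1 gives $\mathcal R_T\lesssim\sigma^2\gamma_T$.

Under the additional hypotheses, $L\sigma=\gamma_{\rm nl}^{k-1/2}$. Therefore
$$
(L\mathcal R_T/\sigma)^{\frac2{2k+1}}\asymp\gamma_{\rm nl}^{\frac{2k-1}{2k+1}}\,\gamma_T^{\frac2{2k+1}}\in[\gamma_{\rm nl},\gamma_T].
$$
Applying the first statement with $L=\kappa=0$ and radius $\theta'=\theta+L\mathcal R_T$ proves (5). ∎

## Appendix E. Proof of Theorem 4, Part 1

As in the van Trees inequality [19], we integrate by parts against the posterior score. We use its moment of order $5/4$ and a weighted Hardy inequality in the plane.

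*The plant.* By hypothesis, $AV=VO$ for some $V\in\mathbb R^{n\times2}$ of rank two and some orthogonal matrix $O$. Write $x=\varrho Vs+x^\perp$, where $s=V^\dagger x/\varrho$. Define
$$
f(x)=\varrho VOg(s)+Ax^\perp,\qquad g(s)=\Big(1+\beta\frac{\|s\|}{1+\|s\|}\Big)s,\qquad \beta=c\,\frac{\varrho^2}{\sigma^2}.
$$
Then $Df(0)=A$ and $\|Df-A\|\lesssim\beta\le c\kappa$. The Lipschitz constant of $Df$ is $\lesssim\beta/\varrho\le cL$. Fix $c\le1$, depending only on $(A,C)$, so that the plant is admissible.

*The score recursion.* Let $\mathcal G_t$ be generated by $x_0^\perp$ and $Y_t$. The Gaussian vector $s_0$ is independent of $x_0^\perp$. By induction, $x_{t+1}^\perp$ and $s_{t+1}-Og(s_t)$ are $\mathcal G_t$-measurable.

The map $g$ is a diffeomorphism with a symmetric Lipschitz Jacobian. So $s_t$ has a positive, locally Lipschitz conditional density $p_t$ given $\mathcal G_t$. Let $S_t=\nabla\log p_t(s_t)$. A change of variables and Bayes' rule give
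$$
S_{t+1}=O\tilde S_t+\frac{\varrho}{\sigma^2}(CV)^\top v_{t+1},
\qquad
\tilde S_t=Dg(s_t)^{-1}\big(S_t-\nabla\log\det Dg(s_t)\big). \tag{14}
$$
At radius $\rho=\|s\|$, the radial and tangential eigenvalues of $Dg$ are
$$
\Lambda_{\rm r}=1+\beta\big(1-(1+\rho)^{-2}\big),\qquad \Lambda_\perp=1+\beta\frac\rho{1+\rho}.
$$
Thus $\nabla\log\det Dg$ is radial with norm at most $3\beta$. In particular, $\mathbb E\|S_t\|^2<\infty$ for all $t$.

*The drift.* Drop the time index and put $m=\min\{\|s\|,1/100\}$. The inequality $1-(1+a)^{-2}\ge2a(1-\frac32a)$ for $a\ge0$, together with monotonicity in $\rho$, gives
$$
1-\Lambda_{\rm r}^{-2}\ge3.8\beta m,\qquad 1-\Lambda_\perp^{-2}\ge1.9\beta m .
$$
With $S_{\rm r},S_\perp$ the radial and tangential components of $S$, it follows that
$$
\|\tilde S\|^2-\|S\|^2\le-1.9\beta m(2S_{\rm r}^2+S_\perp^2)+6\beta|S_{\rm r}|+9\beta^2 .
$$
Let $R=(1+\|S\|^2)^{1/2}$ and $\Phi(S)=R^{5/4}$. We have $2S_{\rm r}^2+S_\perp^2\ge2|S_{\rm r}|R-1$ and $R\ge\max\{1,|S_{\rm r}|\}$. Since $\Phi$ is a concave function of $\|S\|^2$,
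$$
\Phi(\tilde S)-\Phi(S)\le\tfrac58R^{-3/4}\big(\|\tilde S\|^2-\|S\|^2\big)
\le\tfrac58\beta\big[m^{-1/4}\Psi(m|S_{\rm r}|)+10\big], \tag{15}
$$
where $\Psi(z)=6z^{1/4}-3.8z^{5/4}$. This function is concave, with $\Psi(7/4)<-0.65$ and $\Psi'(7/4)<0$. Hence
$$
\Psi(z)\le-0.65-|\Psi'(7/4)|\,(z-7/4). \tag{16}
$$

*The Hardy inequality.* Consider the bounded planar field $F(s)=m^{3/4}s/\|s\|$. Its divergence equals $\frac74\|s\|^{-1/4}$ for $\|s\|<1/100$ and is nonnegative elsewhere. Almost surely, $p_t$ and $\nabla p_t$ are integrable. Integration by parts, with a cutoff at infinity, gives
$$
\tfrac74\big(\mathbb E\,m^{-1/4}-100^{1/4}\big)\le\mathbb E\operatorname{div}F=-\mathbb E[F^\top S]\le\mathbb E\big[m^{3/4}|S_{\rm r}|\big]<\infty .
$$
Equivalently,
$$
\mathbb E\big[m^{-1/4}(m|S_{\rm r}|-7/4)\big]\ge-\tfrac74\,100^{1/4}. \tag{17}
$$

*Conclusion.* The Hessian of $\Phi$ is at most $\frac54I$. The noise term in (14) is centered, is independent of $\tilde S_t$, and has second moment $\lesssim\beta$. Combining (14)–(17), there is $K_3\lesssim1$ such that
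$$
\mathbb E\Phi(S_{t+1})-\mathbb E\Phi(S_t)\le\tfrac58\beta\big(K_3-0.65\,\mathbb E\,m_t^{-1/4}\big).
$$
Sum over $t$ and use $\Phi\ge0$. This gives $\limsup_TT^{-1}\sum_{t<T}\mathbb E\,m_t^{-1/4}\lesssim1$. Since $\|x_t\|\gtrsim\varrho m_t$, the first claim follows. The second follows from Jensen's inequality for $a\mapsto a^{-8}$. ∎

## Appendix F. Proof of Theorem 4, Part 2

We use an entropy balance of the kind in [11], taken along an expanding curve.

*The plant.* Take $V=V_t$ from Appendix C with $\mu=1$. Choose $a$ with $a^\top V=\mathbf 1^\top$, so that $\|a\|\ge1$. With $s=a^\top x$, define
$$
G(x)=\frac{\|x\|^2}{1+\|x\|^2}\,s+2\|a\|^2(s-\arctan s).
$$
This function is smooth, vanishes with its gradient at $0$, and has bounded first and second derivatives. For each $j$,
$$
\nabla G(x)^\top V\mathsf e_j\ge\frac{\|x\|^2-2|s|\|x\|}{1+\|x\|^2}+\frac{2\|a\|^2s^2}{1+s^2}\ge\frac{\|x\|^2}{2(1+\|x\|^2)}. \tag{18}
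$$
The last step uses $2|s|\|x\|\le\frac12\|x\|^2+2s^2$ and $1+s^2\le\|a\|^2(1+\|x\|^2)$.

Put $\tau=\Lambda/\gamma_{\rm nl}$, $\nu=\|C\|^2/\sigma^2$ and $\rho^2=1/(8\tau\nu)$. Define
$$
f(x)=Ax+\tau^{-k}\rho\,G(x/\rho)V\mathsf e_k .
$$
By (12), this plant is admissible for a large constant $\Lambda$.

*Expansion.* Write $x_0=\vartheta V\mathbf 1+x_0^\perp$, where the Gaussian scalar $\vartheta$ is independent of $x_0^\perp$. For fixed $x_0^\perp$ and fixed inputs, $\partial x_t/\partial\vartheta=V\eta_t$ with $\eta_0=\mathbf 1$. By (18), all entries of $\eta_t$ stay positive, and
$$
\eta_{t+1,i}=\eta_{t,i}+\eta_{t,i+1}\quad(i<k),\qquad
\eta_{t+1,k}\ge\eta_{t,k}+\tau^{-k}\chi_t\eta_{t,1},
$$
where $\chi_t=\|x_t\|^2/\big(2(\rho^2+\|x_t\|^2)\big)$.

The relative increments of the $k$ entries have product at least $\tau^{-k}\chi_t$. Apply the inequality $\prod_i(1+b_i)^{1/k}\ge1+\prod_ib_i^{1/k}$ for $b_i\ge0$. The geometric mean of $\eta_t$ therefore grows by a factor of at least $1+\chi_t^{1/k}/\tau\ge1+\chi_t/\tau$. Hence $\vartheta\mapsto a^\top x_T$ is increasing, and the logarithm of its derivative is at least $\sum_{t<T}\chi_t/(2\tau)$.

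*Information.* Let $M_t=\mathbb E\|x_t\|^2$. The Gaussian channel bound gives $I(\vartheta;y_t\mid x_0^\perp,Y_{t-1})\le\nu M_t/2$. The conditional differential entropy of $a^\top x_T$ given $(x_0^\perp,Y_T)$ is at most $\frac12\log(2\pi e\|a\|^2M_T)$. The inputs are determined by $Y_T$, so the change-of-variables formula for entropy gives
$$
\tfrac12\log M_T\ge\sum_{t<T}\frac{\mathbb E\chi_t}{2\tau}-\frac\nu2\sum_{t\le T}M_t-O(1), \tag{19}
$$
where $O(1)$ is independent of $T$.

Suppose $\limsup_tM_t<\rho^2/(2\alpha^2)$. For large $t$, the moment condition gives $\mathbb E\|x_t\|^4\le\rho^2M_t/2$. Then
$$
\frac{\mathbb E\chi_t}{2\tau}\ge\frac1{4\tau}\Big(\frac{M_t}{\rho^2}-\frac{\mathbb E\|x_t\|^4}{\rho^4}\Big)\ge\nu M_t .
$$
Since $M_T$ is bounded, (19) becomes $\log M_T\ge\nu\sum_{t<T}M_t-O(1)$. Thus $M_T$ is bounded away from zero, and so the right side diverges. This contradicts the boundedness of $M_T$. Therefore
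$$
\limsup_tM_t\ge\frac{\rho^2}{2\alpha^2}\gtrsim\alpha^{-2}\sigma^2\gamma_{\rm nl}. \qquad ∎
$$
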